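\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\es}{\eta^{\mathbb{S}}}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Backward errors of one versus two linearizations\\ for palindromic matrix polynomials of even degree}
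\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Adhikari recommends solving a palindromic polynomial eigenproblem with two structured linearizations, each used for part of the spectrum. We determine the cost of using only one when the degree $m$ is even. The pencil may have any size and may depend on the polynomial in any way, but near the spectrum the eigenvectors must be recovered by linear maps that take exact eigenvectors to exact eigenvectors or to zero. For $n\times n$ regular $H$-palindromic polynomials and fixed $m$, the best such pencil amplifies structured backward errors of eigenpairs by a factor whose worst case has exact order $n$. For $T$-palindromic and $T$-anti-palindromic polynomials the factor is unbounded already for $n=2$. In contrast, we construct two structured strong linearizations which together give a factor depending only on $m$. They exist for every regular polynomial in these classes, provided in the $T$ cases that $\pm1$ are not eigenvalues.

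\medskip\noindent{\bf Keywords.} Palindromic matrix polynomial, structured linearization, structured backward error, lower bound, sign characteristic

\medskip\noindent{\bf AMS subject classification:} 65F15, 65F35, 15A18, 15A22.

\section{Introduction}

Let $P(t)=\sum_{j=0}^m t^jA_j$ be a regular $n\times n$ matrix polynomial with $A_{m-j}=\ep A_j^*$, where $*\in\{T,H\}$ and $\ep=\pm1$. Such a polynomial is $*$-palindromic if $\ep=1$ and $*$-anti-palindromic if $\ep=-1$. Its eigenpairs, the solutions of $P(\lam)x=0$ with $x\ne0$, are usually computed in three steps. One forms a palindromic or anti-palindromic linearization $L$, computes an approximate eigenpair $(\lam,z)$ of $L$, and recovers $x$ from $z$. If $\es$ denotes the relative structured backward error, the quality of this procedure is measured by the least $K$ such that
\begin{equation}\label{amp}
\es(\lam,x,P)\le K\,\es(\lam,z,L)\qquad\mbox{for all }\lam\in\C\mbox{ and }z\ne0 .
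\end{equation}
We call this number the amplification factor.

Adhikari \cite{A} compares the two structured backward errors for pencils in the ansatz space $\LL_1(P)$ of \cite{MMMM}. He takes $z=[\lam^{m-1},\dots,1]^T\otimes x$ and bounds the error for $L$ by the error for $P$, which is the direction opposite to (\ref{amp}). His advice is to work with two pencils. For a $T$-palindromic polynomial, a $T$-palindromic pencil should serve the right half-plane and a $T$-anti-palindromic pencil the left. For an $H$-palindromic polynomial with eigenvalues off the unit circle, he again suggests solving two pencils and selecting from the results. Related recipes appear in \cite{AA,AAK}, and further results on palindromic backward errors in \cite{LLW,BKMS}. We ask whether a better choice of linearization, inside or outside $\LL_1(P)$, could make the second pencil unnecessary.

Unstructured inequalities of the form (\ref{amp}) go back to Higham, Li and Tisseur \cite{HLT}, whose bounds contain the quotient $\|z\|/\|x\|$. See \cite{Pe} for recent bounds for scaled companion forms. In odd degree, a single structured pencil is known to behave well, both for unstructured eigenpair errors in the symmetric case \cite{BDFM} and for structured errors of the complete eigenstructure \cite{DPV}. In even degree there are algebraic obstructions: some $T$-palindromic polynomials have no structured linearization at all \cite{Smith,DDM}. These results do not say how good the best linearization is when one exists, as it does for every regular $H$-palindromic polynomial. We know of no earlier lower bound for $K$ that covers all structured linearizations.

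We prove such bounds for even $m$, assuming that near the spectrum $x=F_\lam z$, where the matrix $F_\lam$ maps each eigenspace of $L$ into the corresponding eigenspace of $P$. For $*=T$ there are $2\times2$ polynomials for which every structured linearization has an arbitrarily large factor $K$ (Theorem \ref{thm:T}). For real $T$-anti-palindromic polynomials, real pencils and real perturbations, this holds even for eigenvalues alone, with no assumption on recovery (Theorem \ref{thm:real}). For $*=H$ and $n\ge3$ there is a diagonal polynomial with simple eigenvalues for which
\[
K\ge \frac{\sqrt m\,n}{32}
\]
for every structured linearization of every size (Theorem \ref{thm:H}).

We then show that the order $n$ is attained for every regular $H$-palindromic polynomial (Theorem \ref{thm:one}). With two pencils the factor depends on $m$ only, provided for $*=T$ that $\pm1$ are not eigenvalues (Corollary \ref{cor:two}). The pencils are built from a square root of one value $P(\omega)$, and no condition number enters the bounds. For $*=T$ they are selected by exactly the half-plane rule of \cite{A}. Pencils from $\LL_1(P)$ cannot give such a guarantee, however many are used (Example \ref{ex:L1}).

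Section \ref{sec:pre} defines backward errors and recovery rules. Section \ref{sec:low} contains the lower bounds, and section \ref{sec:up} the linearizations that complement them. A lemma from potential theory is proved in the appendix.

\section{Backward errors and recovery of eigenvectors}\label{sec:pre}

Throughout, $m=2k\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a scalar $\xi$ we put $\xi^T=\xi$ and $\xi^H=\overline\xi$. For $G(t)=\sum_{j=0}^g t^jG_j$ of formal degree $g$ (we allow $G_g=0$) we write
\[
\nrm{G}:=\Big(\sum_{j=0}^g\|G_j\|^2\Big)^{1/2},\qquad G^\sharp(t):=\sum_{j=0}^g t^{g-j}G_j^* .
\]
The operation $\sharp$ reverses products, the formal degrees being added. We call $G$ \emph{structured with sign} $\ep$ if $G^\sharp=\ep G$. Structured pencils have the form $L(t)=\ep Z^*+tZ$. A \emph{structured linearization} of $P$ is a linearization of this form, of any size, with the same $*$ as $P$ and with either sign.

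For a nonzero structured $G$ and $x\ne0$ let
\[
\es(\lam,x,G):=\min\Big\{\frac{\nrm{\Delta G}}{\nrm{G}}:\ \Delta G^\sharp=\ep\,\Delta G,\ (G+\Delta G)(\lam)x=0\Big\}.
\]
This is the structured backward error of \cite{A} for the spectral norm, divided by $\nrm{G}$ so that rescaling a pencil has no effect. The choice $\Delta G=-G$ shows that $\es\le1$. A recovery that returns $x=0$ has failed, and we assign it the value $\es(\lam,0,G):=1$. Without the structural constraint the minimum is
\[
\eta(\lam,x,G)=\frac{\|G(\lam)x\|}{\nrm{G}\,\|(1,\lam,\dots,\lam^g)\|\,\|x\|}\le\es(\lam,x,G),
\]
see \cite{AA}. We put $\eta(\lam,G):=\min_{x\ne0}\eta(\lam,x,G)$.

\begin{definition}
A matrix $F$ is a \emph{recovery matrix} for $P$ and $L$ if $F\ker L(\mu)\subseteq\ker P(\mu)$ for every finite eigenvalue $\mu$ of $P$. A \emph{recovery rule} is any map $(\lam,z)\mapsto x$. It is \emph{linear on} $\Omega\subseteq\C$ if for each $\lam\in\Omega$ there is a recovery matrix $F_\lam$ such that $x=F_\lam z$ for all $z$.
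\end{definition}

For example, the eigenvectors of a linearization in $\LL_1(P)$ are $[\mu^{m-1},\dots,1]^T\otimes x$. So taking a block of $z$, or a combination of blocks with weights depending on $\lam$, is a linear rule on $\C$.

We need two upper bounds for $\es$. As in \cite{A,LLW}, they come from explicit perturbations.

\begin{lemma}\label{lem:pencil}
Let $L(t)=\ep Z^*+tZ\ne0$, $\|z\|=1$, $\lam\ne0$ and $r=L(\lam)z$. Let $\xi$ satisfy $\ep\xi^*+\lam\xi=z^*r$, as $\xi=z^*Zz$ does. Then
\begin{equation}\label{pencil1}
\es(\lam,z,L)\le\frac1{\|Z\|}\Big(|\xi|^2+\frac{\|r\|^2-|z^*r|^2}{|\lam|^2}\Big)^{1/2}.
\end{equation}
In particular, if $*=T$, $|\lam|\ge1$, and either $\lam=-\ep$ or $|\lam+\ep|\ge1$, then
\begin{equation}\label{pencil2}
\es(\lam,z,L)\le\|r\|/\|Z\|.
\end{equation}
If $Z$, $\lam$ and $z$ are real, the bound (\ref{pencil2}) is met by a real perturbation.
\end{lemma}
\pf Put $u=(z^H)^*$ and $q=r-(z^*r)u$. Then $u^H=z^*$, $z^*u=1$ and $z^*q=0$. The matrix $\Delta Z=-(\xi u+q/\lam)z^H$ satisfies $\Delta Zz=-\xi u-q/\lam$ and $\Delta Z^*z=-\xi^*u$. Hence $(\ep\Delta Z^*+\lam\Delta Z)z=-r$, which gives (\ref{pencil1}). For $*=T$ we have $z^Tr=(\ep+\lam)z^TZz$. To obtain (\ref{pencil2}), take $\xi=0$ if $\lam=-\ep$, and $\xi=z^Tr/(\ep+\lam)$ otherwise. \eproof

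\begin{lemma}\label{lem:poly}
Let $P$ be structured with $\nrm P=1$, and let $\|x\|=1$.
\begin{enumerate}
\item[(i)] If $|\lam|\ne1$, then $\es(\lam,x,P)\le\sqrt2\,\|P(\lam)x\|\big/\big||\lam|^m-1\big|$.
\item[(ii)] If $P$ is $H$-palindromic, $\lam\ne0$ and $r=\lam^{-k}P(\lam)x$, then
\[
\es(\lam,x,P)\le2\|r\|+\frac{2\,|\im(x^Hr)|}{|\lam-1/\overline\lam|},
\]
where the last term is omitted if $|\lam|=1$.
\end{enumerate}
\end{lemma}
\pf (i) We have $\|\ep X^*+\lam^mX\|\ge\big||\lam|^m-1\big|\,\|X\|$, so the real-linear map $X\mapsto\ep X^*+\lam^mX$ is bijective. Solve $\ep X^*+\lam^mX=-P(\lam)xx^H$ and take $\Delta P=\ep X^*+t^mX$.

(ii) Write $x^Hr=\alpha+i\beta$ and $q=r-(x^Hr)x$. The Hermitian matrix $Y=-(\alpha xx^H+qx^H+xq^H)$ satisfies $Yx=-r+i\beta x$ and $\|Y\|\le2\|r\|$. If $|\lam|=1$, then $\lam^{-k}P(\lam)$ is Hermitian, so $\beta=0$, and we put $\xi=0$. Otherwise we put $\xi=-i\beta\overline\lam/(|\lam|^2-1)$. In both cases $\lam\xi+\overline\xi/\lam=-i\beta$, so $\Delta P=t^kY+(\xi t^{k+1}+\overline\xi t^{k-1})I$ is admissible. \eproof

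\section{Lower bounds for a single linearization}\label{sec:low}

\subsection{$T$-palindromic and $T$-anti-palindromic polynomials}

A pencil $\ep Z^T+tZ$ is symmetric at $t=\ep$ and skew-symmetric at $t=-\ep$. A structured polynomial of even degree has the same type of symmetry at both points. This mismatch underlies the nonexistence results in \cite{Smith}. We show that it also affects polynomials that do have structured linearizations.

For $0<s\le\pi/(2m)$ define the real $2\times2$ polynomials
\begin{align*}
P_p(t)&:=\diag\big(p(t),p(-t)\big),& p(t)&:=(t^2-2t\cos s+1)(t^2+1)^{k-1},\\
P_{ap}(t)&:=(t^m-1)I+2\sin(ks)\,t^k\Sigma,&\Sigma&:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{align*}
The first is $T$-palindromic and the second is $T$-anti-palindromic. The numbers $e^{\pm is}$ and $-e^{\pm is}$ are eigenvalues of both, and $\pm1$ are eigenvalues of neither. Both therefore have structured linearizations of either sign, by section \ref{sec:up}.

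\begin{lemma}\label{lem:ap}
Let $x$ be a multiple of a real vector. If $\lam=\pm e^{is}$, or if $\lam$ is real with $|\lam|>1$, then $\es(\lam,x,P_{ap})\ge1/\sqrt m$.
\end{lemma}
\pf We may take $x$ real with $\|x\|=1$. Let $\Delta P=\sum t^j\Delta A_j$ be an admissible perturbation and put $\delta_j=x^T\Delta A_jx$. Then
\[
0=x^T(P_{ap}+\Delta P)(\lam)x=\lam^m-1+\sum_{j<k}\delta_j(\lam^j-\lam^{m-j}).
\]
For the stated $\lam$ we have $|\lam^j-\lam^{m-j}|\le|\lam^m-1|\ne0$. Hence $\sum_{j<k}|\delta_j|\ge1$ and $\nrm{\Delta P}^2\ge2/k=4/m$. Finally $\nrm{P_{ap}}^2=2+4\sin^2(ks)\le4$. \eproof

\begin{theorem}\label{thm:T}
Let $P\in\{P_p,P_{ap}\}$, and let $L(t)=\ep Z^T+tZ$ be any structured linearization of $P$. There is a point $\lam$ within distance $s$ of the spectrum of $P$ with the following property. For every recovery matrix $F$ there is a vector $z\ne0$ such that
\[
\es(\lam,z,L)\le2s\qquad\mbox{and}\qquad\es(\lam,Fz,P)\ge\frac1{\sqrt{m+1}} .
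\]
Hence every rule that is linear within distance $s$ of the spectrum has amplification factor at least $1/(2s\sqrt{m+1})$.
\end{theorem}
\pf First let $P=P_p$, and take $\lam=-\ep$. The matrix $L(\lam)$ is skew-symmetric and nonsingular, so each of its singular values has even multiplicity. The smallest is at most $s\|Z\|$, because $L(\lam e^{is})$ is singular. Thus $\|L(\lam)z\|\le s\|Z\|\|z\|$ on a subspace of dimension two. By (\ref{pencil2}), $\es(\lam,z,L)\le s$ for every nonzero $z$ in it.

The diagonal entries of $P(\lam)$ are $p(1)$ and $p(-1)$, in some order. Choose $z\ne0$ in the subspace so that the coordinate of $Fz$ belonging to $p(1)$ vanishes. Then $P(\lam)Fz=p(-1)Fz$. The coefficients of $p(-t)$ are nonnegative, so $p(-1)\ge\nrm P$. If $Fz\ne0$ this gives $\eta(\lam,Fz,P)\ge1/\sqrt{m+1}$, and if $Fz=0$ there is nothing to prove.

Next let $P=P_{ap}$, and take $\lam=\ep e^{is}$. The matrices $P(\ep e^{\pm is})$ are nonzero multiples of $\pm iI+\ep^k\Sigma$. Their kernels are spanned by vectors $x_\pm$ with $\{x_+,x_-\}=\{(1,i)^T,(1,-i)^T\}$. Choose unit vectors $z_\pm\in\ker L(\ep e^{\pm is})$, and write $Fz_+=\alpha x_+$ and $Fz_-=\beta x_-$. If $\alpha=\beta=0$, let $z=z_+$. Otherwise let $z=\beta z_+\pm\alpha z_-$, with the sign chosen so that $\|z\|^2\ge|\alpha|^2+|\beta|^2$. In both cases $\|L(\lam)z\|\le2s\|Z\|\|z\|$, and $Fz=\alpha\beta(x_+\pm x_-)$ is a multiple of a coordinate vector. Now apply (\ref{pencil2}) and Lemma \ref{lem:ap}. \eproof

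For real data and real perturbations, the second example needs no assumption on recovery.

\begin{theorem}\label{thm:real}
Let $L(t)=\ep Z^T+tZ$ be any real structured linearization of $P_{ap}$, and let $\lam=\ep(1+s)$. There is a real structured $\Delta L$ with $\nrm{\Delta L}\le2s\nrm L$ such that $(L+\Delta L)(\lam)$ is singular. Every real $T$-anti-palindromic $\Delta P$ for which $(P_{ap}+\Delta P)(\lam)$ is singular satisfies $\nrm{\Delta P}\ge\nrm{P_{ap}}/\sqrt m$.
\end{theorem}
\pf The matrix $L(\ep)$ is real and $L(\ep e^{is})$ is singular. So there is a real unit vector $z$ with $\|L(\ep)z\|\le s\|Z\|$. Then $\|L(\lam)z\|\le2s\|Z\|$, and Lemma \ref{lem:pencil} gives $\Delta L$. A real singular matrix has a real null vector, so the second assertion follows from Lemma \ref{lem:ap}. \eproof

\subsection{$H$-palindromic and $H$-anti-palindromic polynomials}

Multiplication by $i$ exchanges these two structures and preserves backward errors. It therefore suffices to treat $H$-palindromic polynomials and pencils.

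Here the obstruction involves the whole unit circle. The Hermitian matrix $e^{-ik\theta}P(e^{i\theta})$ has period $2\pi$, whereas $e^{-i\theta/2}L(e^{i\theta})$ changes sign after one turn. So the sign characteristics of $P$ and $L$ cannot agree all the way round. The dependence of the sign characteristic on the linearization and on the parity of the degree is known for Hermitian polynomials \cite{AT,MNTX}. To turn it into a lower bound, we fill the circle with eigenvalues of one sign.

Let $n\ge3$, and let $\nu$ be the largest odd integer not exceeding $n$, so that $\nu\ge3n/4$. Put $\varphi_j=2\pi j/\nu$ for $0\le j<\nu$, and put $\varphi_{n-1}=\pi/2$ if $n$ is even. Define
\begin{equation}\label{PH}
P(t):=A_0+t^mA_0^H,\qquad A_0:=i\diag(e^{i\varphi_0},\dots,e^{i\varphi_{n-1}}).
\end{equation}
The $j$th diagonal entry vanishes where $t^m=e^{2i\varphi_j}$. Since $\nu$ is odd, all eigenvalues are simple.

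\begin{theorem}\label{thm:H}
Let $P$ be given by (\ref{PH}). Let $L\ne0$ be an $H$-palindromic or $H$-anti-palindromic pencil, of any size, such that $L(\mu)$ is singular at every eigenvalue $\mu$ of $P$. There are an eigenvalue $\zeta$ of $P$ and a vector $z\ne0$ such that
\[
\es(\lam,z,L)\le\frac{18}{mn}\qquad\mbox{and}\qquad\es(\lam,Fz,P)\ge\frac1{\sqrt{3m}}
\]
for all $\lam$ sufficiently close to $\zeta$ with $|\lam|\ne1$, and for all recovery matrices $F$. Hence every rule that is linear on some neighbourhood of the spectrum has amplification factor at least $\sqrt m\,n/32$.
\end{theorem}
\pf We may assume that $L(t)=Z^H+tZ$. Put $q=k\nu$, $g=2\pi/q$ and $\zeta_l=e^{ilg}$ for $l=0,\dots,q$. Then $\ker P(\zeta_l)$ is spanned by the coordinate vector $e_{l\bmod\nu}$. Choose unit vectors $z_l\in\ker L(\zeta_l)$ with $z_q=z_0$.

Since $L(\zeta_l)^H=\overline{\zeta_l}L(\zeta_l)$, we also have $z_l^HL(\zeta_l)=0$. From $L(\zeta_{l+1})-L(\zeta_l)=(\zeta_{l+1}-\zeta_l)Z$ we get
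\begin{equation}\label{orth}
z_l^HZz_{l+1}=z_{l+1}^HZz_l=0 .
\end{equation}
The equation $z_l^HL(\zeta_l)z_l=0$ says that
\[
s_l:=i\,e^{ilg/2}\,z_l^HZz_l
\]
is real. Moreover $s_q=-s_0$, so $s_ls_{l+1}\le0$ for some $l<q$. Fix this $l$ and put $\zeta=\zeta_l$. Choose $\alpha,\beta\in\C$ with
\[
|\alpha|^2+|\beta|^2=1,\qquad|\alpha|^2s_l+|\beta|^2s_{l+1}=0,\qquad\re(\overline\alpha\beta\,z_l^Hz_{l+1})=0 .
\]
Then $z:=\alpha z_l+\beta z_{l+1}$ is a unit vector, and $|\alpha|^2|s_l|=|\beta|^2|s_{l+1}|\le\|Z\|/2$. Using (\ref{orth}), we find
\[
|z^HZz|=|\alpha|^2|s_l|\,|1-e^{-ig/2}|\le\frac g4\|Z\|,\qquad
\|L(\zeta)z\|=|\beta|\,|\zeta_{l+1}-\zeta_l|\,\|Zz_{l+1}\|\le g\|Z\| .
\]
By (\ref{pencil1}),
\[
\limsup_{\lam\to\zeta}\es(\lam,z,L)\le\frac{\sqrt{17}}4\,g=\frac{\sqrt{17}\,\pi}{m\nu}<\frac{18}{mn}.
\]

Now let $F$ be a recovery matrix with $Fz\ne0$, and put $x=Fz/\|Fz\|$. This vector lies in the span of $e_{l\bmod\nu}$ and $e_{(l+1)\bmod\nu}$. So $x^HA_0x$ is a convex combination of $ie^{2\pi il/\nu}$ and $ie^{2\pi i(l+1)/\nu}$, and
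\[
|x^HA_0x|\ge\cos(\pi/\nu)\ge1/2 .
\]
Let $\Delta P$ be $H$-palindromic with $\nrm{\Delta P}<1/\sqrt{m+1}$, so that $\sum_j\|\Delta A_j\|<1$. The coefficients of $f(t):=x^H(P+\Delta P)(t)x=\sum_jf_jt^j$ satisfy
\[
f_{m-j}=\overline{f_j},\qquad 2|f_0|\ge1-\|\Delta A_0\|-\|\Delta A_m\|>\sum_{0<j<m}|f_j| .
\]
Thus the real function $e^{-ik\theta}f(e^{i\theta})$ differs from $2|f_0|\cos(k\theta-\arg f_0)$ by less than $2|f_0|$. It therefore changes sign $m$ times in a period, and all $m$ roots of $f$ lie on the unit circle (compare \cite{LL}). For $|\lam|\ne1$ it follows that $(P+\Delta P)(\lam)x\ne0$. Since $\nrm P=\sqrt2$, we obtain $\es(\lam,x,P)\ge1/\sqrt{2(m+1)}\ge1/\sqrt{3m}$. \eproof

\begin{remark}\rm
In Theorem \ref{thm:H} one vector $z$ defeats all recovery matrices. So the bound also covers rules that choose $F$ after seeing $z$, such as taking the largest block. It also covers pencils with additional eigenvalues, such as linearizations of $(1+t)P(t)$. We do not claim either extension for Theorem \ref{thm:T}. On the other hand, Theorem \ref{thm:H} makes the error for $L$ small only as $n$ grows, whereas in Theorems \ref{thm:T} and \ref{thm:real} it is arbitrarily small at $n=2$.
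\end{remark}

\section{Palindromic linearizations with small amplification}\label{sec:up}

In this section $P$ is regular and structured with sign $\ep$, and it is scaled so that $\nrm P=1$. We write $d=k-1$ and $\tau=1+1/m$, so that $2\le\tau^m<3$. The letter $C$ stands for positive constants that depend only on $m$ and are bounded by a polynomial in $m$. The symbol $O(\gamma)$ stands for a vector of norm at most $C\gamma$.

Suppose first that $A:=(-1)^kP(-1)$ is nonsingular. Then $A^*=\ep A$, and
\[
Q(t):=\frac{P(t)-t^kA}{1+t}=\sum_{j=0}^{m-1}t^jQ_j
\]
is a polynomial with $Q_{m-1-j}=\ep Q_j^*$. Write the polar decomposition of $A$ as $A=VR^2$, with $V$ unitary and $R$ Hermitian positive definite. Both $(VR^2V^H)V$ and $(R^*)^2(\ep V^*)$ are left polar decompositions of $A$. By uniqueness, $V^*=\ep V$ and $R^*=VRV^H$. Hence $W:=VR$ satisfies $W^*=\ep W$ and $WR=A$.

Put $D=Q_k$ and $B=[Q_{k+1},\dots,Q_{m-1}]$. Let $E=[I,0,\dots,0]^T\in\C^{dn\times n}$, and let $U\in\C^{dn\times dn}$ have identity blocks on its first block subdiagonal and zeros elsewhere. Define the $mn\times mn$ pencil
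\begin{equation}\label{L}
L(t):=\left[\begin{array}{c|ccc}
\ep D^*+tD&tB&-\ep E^T&tW\\\hline
\ep B^*&0&\ep(tI-U^T)&0\\
-tE&I-tU&0&0\\
W&0&0&-(1+t)V
\end{array}\right]
=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{bmatrix}.
\end{equation}
For $m=2$ the two middle block rows and columns are absent. By inspection, $L^\sharp=\ep L$ and $1\le\nrm L\le C$.

The first three block rows and columns form a structured pencil of block Kronecker type \cite{DPV} for the odd degree polynomial $Q$. The border realizes a simple pole, in the manner of \cite{SB}. Borders containing a nonsingular coefficient are used for even degree in \cite{FPS}, and the factor $1+t$ is used to obtain palindromic pencils in \cite{DNQV}. Square roots of definite coefficients are classical in linearizations of vibration problems \cite{Ve}. The point here is that the square root $W$ removes $\|A^{-1}\|$ from all the estimates below.

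We partition vectors conformally with (\ref{L}) as $z=(a_0;a;b;c)$, where $a=(a_1;\dots;a_d)$, $b=(b_1;\dots;b_d)$, and all blocks lie in $\C^n$. With $b_{d+1}:=0$, the equation $L(\lam)z=r$ reads
\begin{align}
(\ep D^*+\lam D)a_0+\lam Ba-\ep b_1+\lam Wc&=r_1,\label{e1}\\
Q_{k+j}^*a_0+\lam b_j-b_{j+1}&=\ep r_{2,j},\qquad j=1,\dots,d,\label{e2}\\
a_j-\lam a_{j-1}&=r_{3,j},\qquad\ \, j=1,\dots,d,\label{e3}\\
Ra_0-(1+\lam)c&=V^Hr_4 .\label{e4}
\end{align}
If $\lam\ne0,-1$ and $r_2$, $r_3$, $r_4$ vanish, then $a_j=\lam^ja_0$, $-\ep b_1=\sum_{j=1}^d\lam^{-j}Q_{d-j}a_0$ and $c=Ra_0/(1+\lam)$. Substitution in (\ref{e1}) gives
\begin{equation}\label{schur}
L_{11}-L_{12}L_{22}^{-1}L_{21}=t^{-d}Q(t)+\frac{tA}{1+t}=\frac{P(t)}{t^d(1+t)} .
\end{equation}
Since $U^d=0$, the matrix $\Phi(t):=t^d(1+t)L_{22}(t)^{-1}$ is a polynomial of formal degree $2d$ with $\nrm\Phi\le C$. Applying $\sharp$ to $\Phi L_{22}=t^d(1+t)I$ shows that $\Phi^\sharp=\ep\Phi$. We can rewrite (\ref{schur}) as
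\begin{equation}\label{left}
P=t^d(1+t)L_{11}-L_{12}\Phi L_{21},\qquad\big[\,t^d(1+t)I,\ -L_{12}\Phi\,\big]\,L=\big[\,P,\ 0\,\big].
\end{equation}

\begin{proposition}\label{prop:lin}
The pencil (\ref{L}) is a strong linearization of $P$. The maps $z\mapsto a_0$ and $z\mapsto a_d$ are given by recovery matrices.
\end{proposition}
\pf The determinant of $L_{22}$ is a nonzero multiple of $t^{dn}(1+t)^n$. By (\ref{schur}), $\det L$ is a nonzero multiple of $\det P$, so $-1$ is an eigenvalue of neither. Also $L$ and $P$ have the same partial multiplicities wherever $L_{22}$ is nonsingular.

This leaves $t=0$ when $d\ge1$. Delete from $L$ the block column of $a_0$ and the block row (\ref{e2}) with $j=d$. Equations (\ref{e1})--(\ref{e4}) show that the remaining matrix is nonsingular at $0$. In the second identity of (\ref{left}), the deleted row is multiplied by $(1+t)I$. So the Schur complement of the remaining matrix is $P(t)/(1+t)$, and the partial multiplicities at $0$ agree as well.

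Thus $L$ and $\diag(I,P)$ have the same Smith form. The reversals of $L$ and $P$ are obtained by applying $*$ to all coefficients and multiplying by $\ep$, so the linearization is strong. If $L(\mu)z=0$, then $P(\mu)a_0=0$ by (\ref{left}), and $a_d=\mu^da_0$ by (\ref{e3}). \eproof

We use the following rule, which is linear on $\C$:
\begin{equation}\label{rule}
x:=a_0\quad\mbox{if }|\lam|\le\tau,\qquad x:=a_d\quad\mbox{if }|\lam|>\tau .
\end{equation}
The next lemma controls $\|z\|/\|x\|$ for all good approximate eigenvectors.

\begin{lemma}\label{lem:size}
Let $\|z\|=1$, $\eta(\lam,z,L)\le\delta\le1$ and $h=\min\{1,|1+\lam|\}$. Then the vector (\ref{rule}) satisfies
\[
h\le C\big(\|x\|^2+\delta\big)\qquad\mbox{and}\qquad\|P(\lam)x\|\le C\max\{1,|\lam|\}^m\,\delta .
\]
\end{lemma}
\pf Put $r=L(\lam)z$ and $\gamma=\|x\|+\delta$. Suppose first that $|\lam|\le\tau$. Then $r=O(\delta)$, and the second inequality follows from (\ref{left}). Equation (\ref{e3}) gives $a=O(\gamma)$.

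If $|\lam|<1/\tau$, then $|1+\lam|\ge1/(m+1)$, and (\ref{e4}) gives $c=O(\gamma)$. Then (\ref{e1}) gives $b_1=O(\gamma)$, and (\ref{e2}) with increasing $j$ gives $b=O(\gamma)$.

If $1/\tau\le|\lam|\le\tau$, then (\ref{e2}) with decreasing $j$ gives $b=O(\gamma)$. Now (\ref{e1}) gives $\|Rc\|=\|Wc\|\le C\gamma$. Multiply (\ref{e4}) by $c^H$. Since $R$ is Hermitian,
\[
|1+\lam|\,\|c\|^2\le\|Rc\|\,\|x\|+C\delta\le C\big(\|x\|^2+\delta\big).
\]
In both ranges, summing over the blocks of $z$ yields $h=h\|z\|^2\le C(\|x\|^2+\delta)$.

Suppose now that $|\lam|>\tau$. Then $r=O(|\lam|\delta)$ and $|1+\lam|\ge|\lam|/(m+1)$. Let $\widehat z$ solve (\ref{e2})--(\ref{e4}) with zero right-hand sides and first block $\lam^{-d}x$. Solving (\ref{e3}) and then (\ref{e2}) with decreasing $j$, and finally (\ref{e4}), shows that $\widehat z=O(\|x\|)$ and $z-\widehat z=O(\delta)$. Hence $1\le C\gamma$, which implies the first inequality. By (\ref{schur}),
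\[
\frac{\|P(\lam)x\|}{|\lam|^{2d}\,|1+\lam|}=\|L(\lam)\widehat z\|\le C|\lam|\delta ,
\]
which implies the second. \eproof

The point $-1$ can be replaced by any $\omega$ with $\omega^*\omega=1$ at which $P$ is nonsingular. Thus $\omega=\pm1$ if $*=T$, and $|\omega|=1$ if $*=H$. Put $\sigma=-\omega$. The polynomial $\sigma^{-k}P(\sigma t)$ is structured with sign $\ep$. Let $\widehat L$ be its pencil (\ref{L}), and define
\[
L_\omega(t):=\widehat L(t/\sigma)\quad\mbox{if }*=T,\qquad L_\omega(t):=\sigma^{1/2}\,\widehat L(t/\sigma)\quad\mbox{if }*=H .
\]
Then $L_\omega$ is a structured strong linearization of $P$. Its sign is $\sigma\ep$ if $*=T$, and $\ep$ if $*=H$. These substitutions preserve norms and map structured perturbations bijectively to structured perturbations. So in the next theorem and in Proposition \ref{prop:eig} it suffices to treat $\omega=-1$.

\begin{theorem}\label{thm:local}
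Let $\omega^*\omega=1$ and let $P(\omega)$ be nonsingular. For all $\lam\ne\omega$ and $z\ne0$, the vector (\ref{rule}) satisfies
\[
\es(\lam,x,P)\le\frac{C}{\min\{1,|\lam-\omega|\}}\ \es(\lam,z,L_\omega).
\]
\end{theorem}
\pf Let $\omega=-1$, $\|z\|=1$ and $\delta=\es(\lam,z,L)$. Let $C_1$ be the constant in the first inequality of Lemma \ref{lem:size}. If $\delta>h/(2C_1)$, the claim follows from $\es(\lam,x,P)\le1$. Otherwise the lemma gives
\begin{equation}\label{xbig}
\|x\|^2\ge h/(2C_1)\ge\delta .
\end{equation}
If $|\lam|>\tau$, then $|\lam|^m-1\ge|\lam|^m/2$. Lemmas \ref{lem:poly}(i) and \ref{lem:size} give $\es(\lam,x,P)\le C\delta/\|x\|\le C\delta/h$.

Let $|\lam|\le\tau$, so that $x=a_0$. Take a structured $\Delta L$ with $(L+\Delta L)(\lam)z=0$ and $\nrm{\Delta L}\le C\delta$. We move this perturbation into the first block row and column. Put
\[
\Pi:=I-\frac{z\,[\,x^H,\ 0\,]}{\|x\|^2},\qquad\widetilde L:=L+\Delta L-\Pi^*\Delta L\,\Pi .
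\]
We have $\Pi z=0$ and $\|\Pi\|\le2/\|x\|$, and $\Pi$ fixes every vector whose first block is zero. Therefore
\[
\widetilde L^\sharp=\ep\widetilde L,\qquad\widetilde L(\lam)z=0,\qquad\widetilde L_{22}=L_{22},\qquad\nrm{\widetilde L-L}\le C\delta/\|x\|^2\le C .
\]
Define $\widetilde P:=t^d(1+t)\widetilde L_{11}-\widetilde L_{12}\Phi\widetilde L_{21}$. This polynomial has formal degree $m$, and $\widetilde P^\sharp=\ep\widetilde P$. Because $\widetilde L_{22}=L_{22}$, the second identity of (\ref{left}) holds for $\widetilde L$ and $\widetilde P$. Hence $\widetilde P(\lam)x=0$. By the first identity of (\ref{left}) and by (\ref{xbig}),
\[
\nrm{\widetilde P-P}\le C\,\nrm{\widetilde L-L}\le C\delta/h ,
\]
as required. \eproof

\begin{corollary}\label{cor:two}
Let $\omega^*\omega=1$, and suppose that $\pm\omega$ are not eigenvalues of $P$. Use $L_\omega$ when $\re(\overline\omega\lam)\le0$ and $L_{-\omega}$ otherwise, and recover $x$ by (\ref{rule}). Then (\ref{amp}) holds with $K\le C$.
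\end{corollary}
\pf If $\re(\overline\omega\lam)\le0$, then $|\lam-\omega|\ge1$. Otherwise $|\lam+\omega|\ge1$. \eproof

For $*=H$ all but finitely many $\omega$ on the unit circle qualify. For a $T$-palindromic polynomial, the corollary assigns a $T$-palindromic pencil to the right half-plane and a $T$-anti-palindromic pencil to the left, as in \cite{A}. The next example shows that one has to leave $\LL_1(P)$ to obtain such a bound.

\begin{example}\label{ex:L1}\rm
For $0<s\le1$ consider the polynomial
\[
P(t)=\begin{bmatrix}0&s(t^2+1)\\s(t^2+1)&t\end{bmatrix},
\]
which we leave unscaled. It is both $T$-palindromic and $H$-palindromic, and $\es(0,x,P)\ge s/2$ for every $x$. Let $L=\ep Z^*+tZ$ be any structured linearization in $\LL_1(P)$. After scaling $L$, we have $L(t)\,[tI,\ I]^T=v\otimes P(t)$ with $\|v\|=1$. Evaluation at $t=1$ gives $\|Z\|\ge1/\sqrt8$. Applying $\sharp$ gives $[I,\ tI]\,L(t)=\ep\,v^*\otimes P(t)$, and the two identities together force $v_1=\ep v_2^*$. So the root $\omega$ of $v_1^*t+v_2^*$ has modulus one.

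Put $y=(1,-s(\omega^2+1)/\omega)^T$ and $z=(\omega y;y)$. Then $[I,\ tI]\,L(t)z=0$ identically, so $L(t)z=(-tf;f)$ for a constant vector $f$. At $t=\omega$ we get $\sqrt2\,\|f\|=\|P(\omega)y\|\le4s^2$. Let $\Pi$ be the orthogonal projector onto $z^\perp$. The structured pencil $\Pi^*L\Pi$ annihilates $z$, and
\[
\|Z-\Pi^*Z\Pi\|\le\frac{\|Zz\|+\|Z^*z\|}{\|z\|}=\frac{2\|f\|}{\|z\|}\le4s^2 .
\]
Thus $\es(0,z,L)\le12s^2$. At the single point $\lam=0$, every structured linearization in $\LL_1(P)$ loses a factor of at least $1/(24s)$, whatever the recovery rule.
\end{example}

To work with $L_\omega$ alone, we have to handle points $\lam$ close to $\omega$. We first show that unstructured backward errors of eigenvalues are not affected there.

\begin{proposition}\label{prop:eig}
Let $\omega^*\omega=1$ and let $P(\omega)$ be nonsingular. Then $\eta(\lam,P)\le C\,\eta(\lam,L_\omega)$ for all $\lam\in\C$.
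\end{proposition}
\pf Let $\omega=-1$ and $y=1+\lam$. If $|y|\ge1/(m+1)$, apply Lemma \ref{lem:size} with a minimizing $z$ and $\delta=\eta(\lam,L)$. Either $\delta\ge1/C$, and the claim is trivial, or $\|x\|\ge1/C$, and then $\eta(\lam,x,P)\le C\delta$.

Let $|y|<1/(m+1)$, so that $1/\tau\le|\lam|\le\tau$. By continuity we may assume that $y\ne0$ and that $P(\lam)$ is nonsingular. The submatrix of $L(\lam)$ in the two middle block rows and columns has an inverse of norm at most $C$. Its Schur complement is
\[
S=\begin{bmatrix}\Theta&\lam W\\W&-yV\end{bmatrix},\qquad\Theta:=\lam^{-d}Q(\lam),
\]
so $\|L(\lam)^{-1}\|\le C(1+\|S^{-1}\|)$. Put $Y=(y\Theta+\lam A)^{-1}=\lam^dP(\lam)^{-1}$. Direct multiplication shows that
\[
S^{-1}=\begin{bmatrix}yY&\lam YWV^H\\RY&XV^H\end{bmatrix},\qquad X:=\frac{\lam RYW-I}{y}.
\]
From $W=VR$ and $A=VR^2$ we get $R^{-1}XR=-Y\Theta$ and $RXR^{-1}=-V^H\Theta YV$. The matrix $X^HX$ is similar to $(RXR^{-1})^H(R^{-1}XR)$. Its spectral radius $\|X\|^2$ is therefore at most $\|\Theta\|^2\|Y\|^2$. Since $\|Y\|\ge1/C$, we conclude that $\|L(\lam)^{-1}\|\le C\|P(\lam)^{-1}\|$. \eproof

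\begin{theorem}\label{thm:one}
Let $P$ be a regular $n\times n$ $H$-palindromic or $H$-anti-palindromic polynomial of even degree $m$. There are a point $\omega$ on the unit circle and a recovery rule for $L_\omega$ with amplification factor at most $Cn$. The rule is linear within distance $c_0/(2mn)$ of the spectrum of $P$, where $c_0>0$ is an absolute constant.
\end{theorem}
\pf We may assume that $P$ is $H$-palindromic. Take $\omega$ and $\rho=c_0/(mn)$ from Lemma \ref{lem:cut}. For $|\lam-\omega|\ge\rho/12$ we use (\ref{rule}), and Theorem \ref{thm:local} gives the factor $Cn$. All eigenvalues are at distance more than $\rho$ from $\omega$. So this case includes every $\lam$ within distance $\rho/2$ of the spectrum.

For $|\lam-\omega|<\rho/12$ we discard $z$ and take a right singular vector of $P(\lam)$ for the smallest singular value. To be precise, let $M(t)=t^kP(t)^{-1}$ and $\mu=\|M(\lam)\|$. Choose a unit vector $w$ with $\|M(\lam)w\|=\mu$, and put $x=M(\lam)w/\mu$.

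By Lemma \ref{lem:cut}, $\|M(t)\|\le3\|M(\omega)\|$ for $|t-\omega|\le\rho$. Cauchy's estimate gives $\|M'(t)\|\le6\|M(\omega)\|/\rho$ for $|t-\omega|\le\rho/2$. It follows that $\mu\ge\|M(\omega)\|/2$. The smaller disc contains both $\lam$ and $1/\overline\lam$, and $M(1/\overline\lam)=M(\lam)^H$. Hence
\[
\|M(\lam)-M(\lam)^H\|\le\frac{12\mu}\rho\,|\lam-1/\overline\lam| .
\]
In Lemma \ref{lem:poly}(ii) we have $r=w/\mu$ and $2|\im(x^Hr)|\le\|M(\lam)-M(\lam)^H\|/\mu^2$. Together with Proposition \ref{prop:eig}, this gives
\[
\es(\lam,x,P)\le\frac{2+12/\rho}\mu\le Cn\,\eta(\lam,P)\le Cn\,\eta(\lam,L_\omega)\le Cn\,\es(\lam,z,L_\omega)
\]
for every $z\ne0$. \eproof

The rule in Theorem \ref{thm:one} is among those covered by Theorem \ref{thm:H}. For fixed $m$, the two theorems therefore agree up to a constant factor.

\begin{remark}\rm
Linear recovery is an essential hypothesis in the $T$-palindromic part of Theorem \ref{thm:T}. Indeed, $\es(\lam,x,P)\le C\eta(\lam,x,P)$ for every $T$-palindromic $P$ of even degree. For $|\lam|\notin[1/\tau,\tau]$ this follows from Lemma \ref{lem:poly}(i). Otherwise, with $\|x\|=1$ and $r=-\lam^{-k}P(\lam)x$, take $\Delta P=t^k\big(rx^H+\overline xr^T-(x^Tr)\overline xx^H\big)$. By Proposition \ref{prop:eig}, one pencil $L_\omega$ then gives $K\le C$, at the price of computing each eigenvector afresh as a singular vector of $P(\lam)$. Theorem \ref{thm:real} shows that there is no such remedy for real $T$-anti-palindromic problems.
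\end{remark}

\section{Conclusion}

In even degree, with linear recovery of eigenvectors, the number of pencils in Adhikari's recipe cannot be reduced without losing a uniform bound on structured backward errors. The worst-case factors for fixed $m$ are as follows.

\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
regular polynomials & best single pencil & two pencils\\
\hline\hline
$T$-(anti-)palindromic, $\pm1$ not eigenvalues & unbounded at $n=2$ & bounded\\
\hline
$H$-(anti-)palindromic & exact order $n$ & bounded\\
\hline
\end{tabular}
\end{center}

\noindent In the middle column recovery is required to be linear within distance $c_0/(2mn)$ of the spectrum, and in the last column it is linear everywhere. We have not determined the best dependence on $m$. The upper bounds concern individual eigenpairs and assume that the pencils are formed exactly.

\appendix
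\section{Appendix}

We use two classical facts. Sets on the unit circle $\T$ are measured by normalized arc length.

\begin{itemize}
\item Let $u\not\equiv-\infty$ be subharmonic on $\C$, with $u(t)-N\log(1+|t|)$ bounded above. Then its Riesz measure $\mu$ has mass at most $N$, and whenever $u(\omega)$ is finite,
\[
u(\omega+h)-u(\omega)=\int\log\Big|1+\frac h{\omega-w}\Big|\,d\mu(w).
\]
This is the Hadamard representation in order zero \cite[Chapter 4]{HK}.
\item Let $g$ be the part of the Fourier series of a smooth function $f$ on $\T$ with positive frequencies, or the part with nonpositive frequencies. Then $\{|g|>y\}$ has measure at most $\kappa\|f\|_{L^1}/y$ for all $y>0$, where $\kappa$ is an absolute constant. This is Kolmogorov's inequality \cite[Chapter III]{Ga}.
\end{itemize}

The following lemma is in the spirit of the Macintyre--Fuchs estimates \cite{MF} for the logarithmic derivative of a scalar polynomial.

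\begin{lemma}\label{lem:cut}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $P$ be a regular $n\times n$ polynomial of degree at most $m$, and put $\rho=c_0/(mn)$. Then there is $\omega\in\T$ such that $P(t)$ is nonsingular and $\|P(t)^{-1}\|\le2\|P(\omega)^{-1}\|$ whenever $|t-\omega|\le\rho$.
\end{lemma}
\pf Let $N=mn$. The first fact applies to $u_1=\log\|\operatorname{adj}P\|$ and $u_2=\log|\det P|$. Call their Riesz measures $\mu_1$ and $\mu_2$. We have $\log\|P^{-1}\|=u_1-u_2$.

Move each $w\in\C$ away from $\T$ by putting $w'=(1-\rho)w$ if $|w|<1$, and $w'=w+\rho w/|w|$ if $|w|\ge1$. Then $|w-w'|\le\rho$, and $|\omega-w'|\ge\rho$ for $\omega\in\T$. For $|h|\le\rho$ and $s=|\omega-w|/\rho>0$, consider
\[
\mathcal E:=\log\Big|1+\frac h{\omega-w}\Big|-\re\frac h{\omega-w'} .
\]
If $s<2$, then $\mathcal E\le1+\log(1+1/s)$. If $s\ge2$, then $|\mathcal E|\le3/s^2$. Indeed, $\big|\log|1+\xi|-\re\xi\big|\le|\xi|^2$ for $|\xi|\le1/2$, and $|\omega-w'|\ge|\omega-w|/2$. Let $\psi(s)$ denote the bound in either range. The function $\psi$ is decreasing, and $\int_0^\infty\psi<6$. Define
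\[
g_j(\omega)=\int\frac{d\mu_j(w)}{\omega-w'},\qquad\Psi(\omega)=\int\psi\Big(\frac{|\omega-w|}\rho\Big)\,d(\mu_1+\mu_2)(w).
\]
Suppose that $\omega$ is at distance at least $2\rho$ from every eigenvalue. Then the two-sided bound for $\mathcal E$ holds on the support of $\mu_2$, and so
\begin{equation}\label{loggrowth}
\log\frac{\|P(\omega+h)^{-1}\|}{\|P(\omega)^{-1}\|}\le\rho|g_1(\omega)|+\rho|g_2(\omega)|+\Psi(\omega),\qquad|h|\le\rho .
\end{equation}

It remains to choose $\omega$. If $\theta\in[0,\pi]$ is the angle between $\omega$ and $w$, then $|\omega-w|\ge\theta/\pi$. Hence the points of $\T$ within distance $2\rho$ of an eigenvalue have measure at most $2\rho N=2c_0$. For the same reason the mean of $\Psi$ is at most $6\rho\cdot2N$. So $\{\Psi>1/5\}$ has measure at most $60c_0$.

For $|w'|<1$, the function $\omega/(\omega-w')$ is the nonpositive frequency part of the Poisson kernel at $w'$. For $|w'|>1$, it is minus the positive frequency part of the Poisson kernel at $1/\overline{w'}$. Thus $\omega g_j(\omega)$ is a difference of such parts of two smooth functions whose $L^1$ norms sum to at most $N$. By the second fact, $\{\rho|g_j|>1/5\}$ has measure at most $10\kappa c_0$.

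Fix $c_0<1/(62+20\kappa)$. Then some $\omega\in\T$ lies outside all four exceptional sets. For this $\omega$, the right-hand side of (\ref{loggrowth}) is at most $3/5<\log2$. \eproof

\end{document}
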